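# On the strength of dependence in perfectly Markovian distributions for chain graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong completeness theorem of Studený and Bouckaert provides, for every chain graph under the Lauritzen–Wermuth–Frydenberg interpretation, a strictly positive discrete distribution with exactly the conditional independences shown by the graph. We prove a quantitative version. Let the graph have $n$ nodes, and prescribe finite domains with at least two values each. Then a single strictly positive Markovian distribution gives every triplet at least $2^{-434n}$ times the largest conditional mutual information that any such distribution gives that triplet. For binary variables, all dependences allowed by the graph can be made at least $2^{-432n}$ bits at once.

These bounds are optimal in the worst case, up to the constant in the exponent, for every common domain size. For undirected graphs the exponential loss is unavoidable when the domain size is fixed, but it disappears when there are at least $2^{n^3}$ values per variable.

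*Key words and phrases.* Chain graph, strong completeness, strong faithfulness, conditional mutual information, anti-concentration.

## 1. Introduction

A graphical criterion for conditional independence is *strongly complete* if every graph has a *perfectly Markovian* distribution, one that satisfies the statements given by the criterion and no others. Geiger and Pearl established this for directed acyclic graphs (DAGs) [7] and undirected graphs (UGs) [8]. Studený and Bouckaert [17, Theorem 7.2] established it for chain graphs (CGs), with the interpretation of Lauritzen, Wermuth and Frydenberg [12, 6]. They built one distribution for each statement to be refuted and took the product, which makes the domains very large.

Later work showed that perfectly Markovian distributions are generic. Meek [14] treated DAGs. Peña treated CGs, both for arbitrary prescribed finite domains [15] and for Gaussian distributions [16]. Boeken, Forré and Mooij [2] gave topological versions for DAGs.

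These theorems say that certain dependences are nonzero, without bounding their size. The size is what matters for inference from data, through the strong faithfulness condition of Zhang and Spirtes [19] or the sample size bounds of Zuk, Margel and Domany [20]. Uhler, Raskutti, Bühlmann and Yu [18] estimated the volume of the Gaussian DAG parameters that violate strong faithfulness; their bound for general DAGs contains undetermined Łojasiewicz constants. Klimova, Uhler and Rudas [10] studied a discrete analogue based on log-linear parameters. We know of no published estimate of how strong all the dependences of a discrete CG model can be simultaneously.

This paper gives such an estimate. Write $I_P(t)$ for the conditional mutual information of a triplet $t$ under $P$. For every CG with $n$ nodes and all finite domains with at least two values, we find a strictly positive Markovian $P$ with
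$$I_P(t)\ \ge\ 2^{-434n}\,\sup_Q I_Q(t)\qquad\text{for all } t. \tag{1.1}$$
Here $Q$ ranges over the strictly positive Markovian distributions on the same domains. The supremum is positive exactly when $t$ is not represented in the graph, and we determine it graphically within a factor $2^{O(n)}$. Thus (1.1) contains the theorem of [17] and the existence statement of [15]. Our proof uses neither.

Section 2 fixes terminology. Section 3 treats binary variables, which is the main step, and Section 4 passes to prescribed domains. Section 5 shows that an exponential loss is necessary and examines UGs. The technical proofs for Section 3 form the Appendix (Section 6). The theorems are collected in the Conclusions (Section 7).

## 2. Preliminaries

**Convention 1.** Juxtaposition of sets denotes their union, and a node is identified with its singleton. The symbol $\log$ denotes the logarithm to base 2. We put $0^{-1/8}=\infty$.

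### 2.1. Independency models

Let $N$ be a set of $n$ variables with finite domains $\mathbf X_v$. A *triplet* $t=\langle X,Y|Z\rangle$ consists of disjoint subsets of $N$, with $X$ and $Y$ nonempty. It is *elementary* if $X$ and $Y$ are singletons. For a distribution $P$ we put
$$I_P(t)=I(X;Y|Z)=\operatorname{Ent}(XZ)+\operatorname{Ent}(YZ)-\operatorname{Ent}(XYZ)-\operatorname{Ent}(Z),$$
where $\operatorname{Ent}$ is entropy in bits. This number vanishes iff $X$ and $Y$ are conditionally independent given $Z$. We use the standard properties of entropy and of the relative entropy $\operatorname{KL}$, as given in [4].

### 2.2. Graphical concepts

A CG is a simple graph with *lines* and *arrows*, in which no cycle containing an arrow can be traversed without going against an arrow. Its *components* are the connected components of the graph formed by its lines. They can be ordered so that every arrow points to a later component.

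We write $\operatorname{pa}(C)$ for the set of tails of arrows entering a component $C$, and $\operatorname{ch}(S)$ for the set of heads of arrows with tail in $S$. The set $\operatorname{an}(S)$ consists of the nodes from which $S$ can be reached along lines and forward arrows, and it includes $S$. The subgraph of $G$ induced by $S$ is $G_S$.

The *moral graph* is the UG obtained by joining any two parents of a common component and then forgetting directions. A triplet $\langle X,Y|Z\rangle$ is *represented* in $G$ if $Z$ meets every path from $X$ to $Y$ in the moral graph of $G_{\operatorname{an}(XYZ)}$.

This is equivalent to c-separation by $Z$ of all routes from $X$ to $Y$ [17, Consequence 4.1]. Hence, if $\langle X,Y|Z\rangle$ is not represented, then neither is $\langle a,b|Z\rangle$ for some $a\in X$ and $b\in Y$.

### 2.3. Markovian distributions

A distribution $P$ is *$G$-Markovian* if $I_P(t)=0$ for every represented $t$. The *closure graph* of a component $C$ is $G_{C\cup\operatorname{pa}(C)}$ with directions forgotten and $\operatorname{pa}(C)$ made complete. We need Frydenberg's factorization theorem [6, Theorem 4.1].

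**Lemma 2.1.** *A strictly positive $P$ is $G$-Markovian iff $P(x)=\prod_C K_C(x_C\,|\,x_{\operatorname{pa}(C)})$, where the product is over the components, and each conditional probability $K_C$ is a product of positive functions on complete sets of the closure graph of $C$.*

In this situation the marginal on a set $\operatorname{an}(S)$ is the product of the factors of the components contained in it.

## 3. Completeness with a margin

### 3.1. Outline of the method

We choose the parameters of a binary Markovian distribution at random. Dependence is measured by the determinant $\kappa$ of [17, Section 5.3.1]. There are exponentially many triplets, so we need to bound a negative moment of $\kappa$ of *fixed* order by $2^{O(n)}$.

General small-ball estimates such as [3] have exponents that deteriorate with the degree. This is a real obstacle here, because $\kappa$ is a rational function whose denominator may contain exponentially many different normalizing constants of a single component.

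We therefore write $\kappa$ as a sum over two independent copies of the variables, as in Ginibre's method of duplicated variables [9], and remove the components one at a time. The removed part is summarized by a few *sources*, each active in exactly one of the two copies. Along a shortest connecting path, at most two sources point into the next component. Only four normalizing constants then occur, and the problem reduces to a polynomial of degree at most four in each parameter.

### 3.2. Construction of a Markovian distribution

Identify a binary configuration with the set $S\subseteq N$ of nodes having value 1. Give each node $v$ two parameters $\lambda_v,\mu_v$, and each line $e$ a parameter $\beta_e$, all in $(0,1)$. For a subset $T$ of a component $C$ and any set $H$ of nodes, define the *weight* and the *normalizer*
$$w(T|H)=\prod_{v\in T\setminus H}\lambda_v\prod_{v\in T\cap H}\mu_v\prod_{\text{lines } e\subseteq T}\beta_e,\qquad D_C(H)=\sum_{T\subseteq C}w(T|H).$$
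Both depend on $H$ only through $H\cap C$, and $1\le D_C(H)\le 2^{|C|}$. Put
$$P(S)=\prod_C\frac{w(S\cap C\,|\operatorname{ch}(S))}{D_C(\operatorname{ch}(S))}. \tag{3.1}$$

Each factor depends on a line, on a node together with its parents, or on $\operatorname{pa}(C)$. By Lemma 2.1, $P$ is strictly positive and $G$-Markovian. From now on the parameters are independent and uniform on $(0,1)$, and $\mathbb E$ denotes expectation over them.

For an elementary triplet $\langle a,b|Z\rangle$, let $p_{rs}=P(x_a=r,\,x_b=s,\,x_Z=0)$ and $\kappa=p_{00}p_{11}-p_{01}p_{10}$. Put $p=P(x_Z=0)$. Given $x_Z=0$, the law of $(x_a,x_b)$ is at $\ell^1$-distance $4|\kappa|/p^2$ from the product of its marginals. Pinsker's inequality gives
$$I(a;b|Z)\ \ge\ \frac{p}{2\ln2}\cdot\frac{16\kappa^2}{p^4}\ \ge\ \kappa^2. \tag{3.2}$$

### 3.3. Systems of sources

Fix a non-represented triplet $\langle a,b|Z\rangle$. To study $\kappa$ we may assume $N=\operatorname{an}(abZ)$. Order the components as $C_1,\dots,C_m$, with arrows pointing forward.

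Add two auxiliary nodes $a^*,b^*$, which carry no variables or parameters, together with the arrows $a\to a^*$ and $b\to b^*$. The operator $\operatorname{ch}$ now refers to the enlarged graph. Put
$$L_j=C_{j+1}\cup\dots\cup C_m\cup\{a^*,b^*\},\qquad 0\le j\le m.$$

Define functions of two sets of nodes by backward recursion:
$$F_m(H,H')=\tfrac12\big(1_H(a^*)-1_{H'}(a^*)\big)\big(1_H(b^*)-1_{H'}(b^*)\big),$$
$$F_{j-1}(H,H')=\sum_{T,T'\subseteq C_j\setminus Z}\frac{w(T|H)\,w(T'|H')}{D_{C_j}(H)\,D_{C_j}(H')}\;F_j\big(H\cup\operatorname{ch}(T),\,H'\cup\operatorname{ch}(T')\big). \tag{3.3}$$
The value $F_j(H,H')$ depends only on $H\cap L_j$, on $H'\cap L_j$, and on the parameters of $C_{j+1},\dots,C_m$. Unwinding the recursion gives
$$F_0(\varnothing,\varnothing)=\tfrac12\sum_{S,S'\subseteq N\setminus Z}P(S)P(S')\big(1_S(a)-1_{S'}(a)\big)\big(1_S(b)-1_{S'}(b)\big)=\kappa. \tag{3.4}$$

A *system at level $j$* is a finite family $\mathcal Y=(Y_i)_{i\in A}$ of subsets of $L_j$. Its indices are called *sources*. A *subsystem* is obtained by deleting sources. With $Y_J=\bigcup_{i\in J}Y_i$, put
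$$\Lambda_j(\mathcal Y)=\sum_{J\subseteq A}F_j(Y_J,\,Y_{A\setminus J}).$$

The *graph of the system* is the CG induced on $L_j$, together with one new node for each source $i$ and arrows $i\to v$ for $v\in Y_i$. The system is *linked* if the moral graph of this CG has a path from $a^*$ to $b^*$ avoiding $Z$. Deleting a source does not change the moral edges among the other nodes. A linked system is *minimal* if no proper subsystem is linked.

### 3.4. Main lemma

The following step is proved in the Appendix.

**Lemma 3.1.** *Let $\mathcal Y$ be a minimal linked system at level $j-1$, and let $C=C_j$. There is a linked system $\mathcal Y'$ at level $j$ with the following property. For each subsystem $\mathcal U'$ of $\mathcal Y'$ there is a subsystem $\mathcal U$ of $\mathcal Y$ such that, for all values of the parameters of later components,*
$$\mathbb E_C\,|\Lambda_{j-1}(\mathcal U)|^{-1/8}\le 2^{24|C|}\,|\Lambda_j(\mathcal U')|^{-1/8}.$$
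*Here $\mathbb E_C$ averages over the parameters of $C$.*

**Lemma 3.2.** *For every non-represented elementary triplet, $\mathbb E|\kappa|^{-1/8}\le2^{24n}$.*

*Proof.* We show by backward induction on $j$ that every linked system at level $j$ has a subsystem $\mathcal U$ with
$$\mathbb E|\Lambda_j(\mathcal U)|^{-1/8}\le 2^{24(|C_{j+1}|+\dots+|C_m|)}.$$

At level $m$, some $Y_i$ contains both $a^*$ and $b^*$. Otherwise $a^*$ and its parents would be disconnected from $b^*$ and its parents. The subsystem consisting of this one source has $\Lambda_m=1$.

For the step from $j$ to $j-1$, pass to a minimal linked subsystem and form $\mathcal Y'$ by Lemma 3.1. Choose $\mathcal U'$ by the induction hypothesis, and average the inequality of Lemma 3.1 over the later parameters.

The empty system at level 0 is linked, because the triplet is not represented. It is its own only subsystem, and its value is $\kappa$ by (3.4). □

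### 3.5. Completeness result

**Consequence 3.1.** *For every $\varepsilon>0$, the probability that the distribution (3.1) has $I_P(t)<\varepsilon$ for some non-represented triplet $t$ is at most $2^{26n}\varepsilon^{1/16}$.*

*Proof.* We have $I(X;Y|Z)\ge I(a;b|Z)$ for $a\in X$ and $b\in Y$. By Subsection 2.2 it therefore suffices to consider elementary triplets, of which there are at most $4^n$. For each non-represented one, (3.2), Lemma 3.2 and Markov's inequality bound the probability by $2^{24n}\varepsilon^{1/16}$. □

For $\varepsilon=2^{-432n}$ the bound equals $2^{-n}$.

## 4. Prescribed domains

Let $|\mathbf X_v|\ge2$ for all $v$. Put $k_v=\lfloor\log|\mathbf X_v|\rfloor$ and $N_\ell=\{v:k_v\ge\ell\}$ for $\ell\ge1$. For $t=\langle X,Y|Z\rangle$, let $t_\ell$ be obtained by intersecting the three sets with $N_\ell$. We count $t_\ell$ as represented, with zero information, if one of its first two sets is empty.

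The *width* $\omega(t)$ is the number of indices $\ell$ for which $t_\ell$ is not represented in $G_{N_\ell}$. Passing to an induced subgraph can only shrink ancestral sets and moral graphs. So these indices are exactly $1,\dots,\omega(t)$, and $\omega(t)=0$ iff $t$ is represented in $G$.

**Lemma 4.1.** *There is a strictly positive $G$-Markovian $P$ on $\prod_v\mathbf X_v$ with $I_P(t)\ge2^{-432n}\omega(t)$ for all $t$.*

*Proof.* For each nonempty $N_\ell$, Consequence 3.1 gives a strictly positive binary $G_{N_\ell}$-Markovian distribution $P_\ell$ in which every non-represented triplet has information at least $2^{-432n}$. Sample from these distributions independently, as in the product construction of [8]. This gives $k_v$ bits at node $v$.

Fix surjections $\mathbf X_v\to\{0,1\}^{k_v}$. Choose each $x_v$ uniformly in the fibre over its bits, independently for different nodes. This adds to the entropy of a set of variables a sum of terms for its individual nodes, and these terms cancel in $I_P(t)$. Hence $I_P(t)=\sum_\ell I_{P_\ell}(t_\ell)$. The sum is zero if $\omega(t)=0$, and it is at least $2^{-432n}\omega(t)$ in general. □

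The matching upper bound uses the intervention formula of Lauritzen and Richardson [11]. Related entropy bounds for DAGs appear in [5].

**Lemma 4.2.** *Every strictly positive $G$-Markovian $Q$ on $\prod_v\mathbf X_v$ satisfies $I_Q(t)\le4n\,\omega(t)$ for all $t$.*

*Proof.* We may assume $\omega=\omega(t)\ge1$. Put $S=N\setminus N_{\omega+1}$, so that $\operatorname{Ent}(S)\le n(\omega+1)\le2n\omega$. For a configuration $s$ of $S$, define
$$Q_s(x_{N\setminus S})=\prod_C Q(x_{C\setminus S}\,|\,x_{C\cap S},x_{\operatorname{pa}(C)})\Big|_{x_S=s}.$$

We claim that $Q_s$ is $G_{N\setminus S}$-Markovian. A complete set of the closure graph of $C$ meets at most one component $C'$ of $G_{C\setminus S}$. If it meets $C'$, its part outside $S$ is complete in the closure graph of $C'$ in $G_{N\setminus S}$. If it meets none, its factor cancels on conditioning. Each conditional probability above thus splits over the components $C'$ in the form required by Lemma 2.1, which proves the claim. In particular $I_{Q_s}(t_{\omega+1})=0$.

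Comparing factors gives $Q(x_{N\setminus S},s)\le Q_s(x_{N\setminus S})$. The conditional mutual information of a distribution is at most its relative entropy to any distribution satisfying the corresponding independence. Therefore
$$I_{Q(\cdot|s)}(t_{\omega+1})\le\operatorname{KL}\big(Q(\cdot|s)\,\|\,Q_s\big)\le-\log Q(s).$$
Averaging over $s$ gives $I(X\setminus S;\,Y\setminus S\,|\,ZS)\le\operatorname{Ent}(S)$. Finally,
$$I(X;Y|Z)\le \operatorname{Ent}(S)+I(X\setminus S;\,Y\setminus S\,|\,ZS)\le4n\omega.\qquad\square$$

## 5. Limits on the margin

In this section all domains have $q\ge2$ elements. For a CG $G$ with at least one edge, its *margin* is
$$M(G,q)=\sup_P\ \min_{t\text{ not represented}}I_P(t),$$
where $P$ ranges over the strictly positive $G$-Markovian distributions. Adding isolated nodes does not increase the margin.

### 5.1. A directed example

**Lemma 5.1.** *For each $k\ge1$ there is a DAG with $3k+1$ nodes and $2^k$ non-represented triplets $t_J$ such that every Markovian $P$ satisfies*
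$$\sum_J I_P(t_J)\le\log q.$$
*For each single $J$, the supremum of $I_P(t_J)$ over strictly positive Markovian $P$ equals $\log q$.*

*Proof.* Take nodes $v_0,\dots,v_k$ and $u_i,c_i$ for $1\le i\le k$, with arrows
$$v_{i-1}\to u_i\to v_i,\qquad v_{i-1}\to c_i\leftarrow v_i.$$
For $J\subseteq\{1,\dots,k\}$ put $Z_J=\{u_i,c_i:i\in J\}$ and $t_J=\langle v_0,v_k|Z_J\rangle$. In the relevant moral graph one can pass from $v_{i-1}$ to $v_i$ directly if $i\in J$, and through $u_i$ otherwise. So $t_J$ is not represented.

Let $J\subseteq\{1,\dots,i-1\}$ and $Z=Z_J$. The node $v_i$ is independent of $v_0Z$ given $u_i$, and the set $u_iv_ic_i$ is independent of the earlier nodes given $v_{i-1}$. Hence
$$\begin{aligned}I(v_0;v_i|Z)+I(v_0;v_i|Zu_ic_i)&\le I(v_0;u_i|Z)+I(v_0;v_ic_i|Zu_i)\\&=I(v_0;u_iv_ic_i|Z)\le I(v_0;v_{i-1}|Z),\end{aligned}$$
where $I(v_0;v_0)=\operatorname{Ent}(v_0)$. Summing over $J$ and iterating proves the inequality.

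Now fix $J$ and use values in $\mathbb Z/q\mathbb Z$. Let $v_0$ be uniform. For $i\notin J$ put $v_i=u_i=v_{i-1}$ and $c_i=0$. For $i\in J$ put $u_i=0$, let $v_i$ be a fresh uniform variable, and put $c_i=v_i-v_{i-1}$. Then $I(t_J)=\log q$. Mixing each conditional probability with a little uniform noise gives strictly positive approximations. □

### 5.2. Undirected graphs

**Lemma 5.2.** *For each $k\ge1$ there is a UG $G$ with $k(8q+1)+1$ nodes and $M(G,q)\le3q^{3/2}2^{-k}$.*

*Proof.* Put $d=8q$. Take nodes $v_0,\dots,v_k$, and nodes $u_{ir}$ joined to $v_{i-1}$ and $v_i$, for $1\le i\le k$ and $1\le r\le d$. For $j\in\{1,\dots,d\}^k$, let $Z_j$ consist of all $u_{ir}$ with $r\ne j_i$. The triplet $\langle v_0,v_k|Z_j\rangle$ is not represented.

Let $P$ be strictly positive and Markovian. The graph has no triangles, so by Lemma 2.1
$$P=\prod_{i,r}f_{ir}(x_{v_{i-1}},x_{u_{ir}})\,g_{ir}(x_{u_{ir}},x_{v_i}).$$
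Given a configuration $y=(y_0,\dots,y_k)$ of $v_0,\dots,v_k$, the variables $u_{ir}$ are independent. For two configurations $y,y'$ put
$$b_{ir}=\sum_u\sqrt{P(x_{u_{ir}}=u\,|\,y)\,P(x_{u_{ir}}=u\,|\,y')}\ \in[0,1].$$

Fix $j$ and a configuration $z$ of $Z_j$. The matrix $\big(P(y_0,y_k,z)\big)_{y_0,y_k}$ is a product $A_1\cdots A_k$, where $P(y,z)=\prod_iA_i(y_{i-1},y_i)$. Up to positive row and column scalings,
$$A_i(s,t)=\sum_uf_{ij_i}(s,u)\,g_{ij_i}(u,t).$$
The Cauchy–Schwarz inequality gives
$$\frac{A_i(y_{i-1},y'_i)\,A_i(y'_{i-1},y_i)}{A_i(y_{i-1},y_i)\,A_i(y'_{i-1},y'_i)}\ \ge\ b_{ij_i}^2. \tag{5.1}$$

Expand the $2\times2$ minors of $A_1\cdots A_k$ by the Cauchy–Binet formula. This is a sum over sequences of unordered pairs $\{y_i,y_i'\}$. In each sequence, order the pairs successively so that the minor of each $A_i$ is nonnegative. By (5.1), the absolute values of the minors of the product, taken over ordered pairs of rows and of columns, sum to at most
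$$4\sum_{y,y'}P(y,z)P(y',z)\prod_i(1-b_{ij_i}^2).$$

Let $\delta_j$ be the mean over $z$ of the $\ell^1$-distance between $P(y_0,y_k|z)$ and the product of its marginals. Observe that $P(y_0,y_k,z)P(z)-P(y_0,z)P(y_k,z)$ is the sum of the minors with first row $y_0$ and first column $y_k$. Also $P(z)\ge\sqrt{P(y,z)P(y',z)}$. Summing over $z$ gives
$$\delta_j\le4\sum_{y,y'}\sqrt{P(y)P(y')}\ \prod_i\Big[(1-b_{ij_i}^2)\prod_{r\ne j_i}b_{ir}\Big].$$

For numbers $b_r\in[0,1]$ we have $\sum_l(1-b_l)\prod_{r\ne l}b_r\le1$, since this is the probability that exactly one of certain independent events occurs. Moreover $\sum_{y,y'}\sqrt{P(y)P(y')}\le q^{k+1}$. The average of $\delta_j$ over $j$ is therefore at most
$$4q^{k+1}(2/d)^k=4q\cdot4^{-k}.$$

It remains to pass to information. Let $p$ be a cell probability in a two-way table, and let $p'$ be the product of its two marginal probabilities. Then $p^2\le p'$. Since $\ln x\le\sqrt{x-1}$ for $x\ge1$, we get $p\ln(p/p')\le\sqrt{|p-p'|}$. By concavity of the square root, $I(v_0;v_k|Z_j)\le q\sqrt{\delta_j}/\ln2$. Choosing the best $j$ completes the proof. □

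Large domains behave differently. The next construction is a variant of the Benaloh–Rudich secret-sharing scheme for graph connectivity (see [1]).

**Lemma 5.3.** *If $G$ is a UG with $n$ nodes and at least one edge, and $q\ge2^{n^3}$, then $M(G,q)\ge n^{-3}\log q$.*

*Proof.* Fix distinct nodes $a,b$. Choose uniformly a set $F$ of lines in which every node other than $a,b$ has even degree. Let the variable at $v$ record the lines of $F$ incident with $v$. This distribution is a normalized product of indicator functions on nodes and lines, and it uses at most $n-1$ bits per node.

The degrees of $a$ and $b$ in $F$ have the same parity $\xi$. Suppose that a path from $a$ to $b$ avoids $Z$. Taking the symmetric difference of $F$ with this path flips $\xi$ and preserves the variables in $Z$. Thus $I(a;b|Z)\ge\operatorname{Ent}(\xi|Z)=1$.

Take $r=\lfloor2n^{-3}\log q\rfloor$ independent copies for each unordered pair $\{a,b\}$. They use at most $rn^3/2\le\log q$ bits per node. Every non-represented triplet receives information at least $r>n^{-3}\log q$.

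Give unused values weight zero, and then add a small positive number to all node and line factors. After normalization, Lemma 2.1 and continuity give the claim. □

## 6. Appendix

### 6.1. Polynomials of bounded individual degree

**Lemma 6.1.** *Let $f$ be a real polynomial in $r$ independent uniform variables on $(0,1)$, of degree at most four in each. If $\gamma$ is any coefficient of $f$, then $\mathbb E|f|^{-1/8}\le5^r|\gamma|^{-1/8}$.*

*Proof.* We may assume $\gamma\ne0$. First let $r=1$, and write $f(x)=c\prod_i(x-\rho_i)$, with at most four complex roots. Since $|\gamma|\le|c|\prod_i(1+|\rho_i|)$, we have
$$\Big|\frac{\gamma}{f(x)}\Big|\le\prod_i\Big(1+\frac2{|x-\rho_i|}\Big)\qquad(0<x<1).$$
For every complex $\rho$, $\int_0^1|x-\rho|^{-1/2}dx\le2\sqrt2$. So the square root of each factor has mean at most 5. Hölder's inequality with four equal exponents gives the claim.

For general $r$, apply this case to the first variable, and apply induction to the coefficient polynomial that contains $\gamma$. □

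Write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$.

**Lemma 6.2.** *Let $R$ be a real polynomial of degree at most two in each of $r$ variables, and let $\Delta$ be a nonzero polynomial with integer coefficients. Every coefficient of $R$ has absolute value at most $2^r\|R\Delta\|_1$.*

*Proof.* The Mahler measure $\mathfrak m(f)$ is the geometric mean of $|f|$ on the unit torus. It is multiplicative and at most $\|f\|_1$. By Jensen's formula and induction on the number of variables, it is at least 1 for nonzero integer polynomials.

Mahler's inequality [13] bounds the coefficient with exponents $(k_i)$ by $\prod_i\binom{d_i}{k_i}\mathfrak m(f)$, where the $d_i$ are the individual degrees. So each coefficient of $R$ is at most $2^r\mathfrak m(R)\le2^r\mathfrak m(R\Delta)\le2^r\|R\Delta\|_1$ in absolute value. □

### 6.2. Sparse monomials

Fix a component $C$. A set $W\subseteq C$ is *sparse* if at most $7|C|$ lines have both ends in $W$. A monomial in the parameters of $C$ is *sparse* if all its variables $\lambda_v,\mu_v$ belong to the nodes of one sparse set.

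**Observation 6.1.** *Let $V\subseteq C$ span at most $|C|$ lines, and let $B$ be the union of two shortest undirected paths in $C$, each with prescribed ends. Then $V\cup B$ is sparse.*

Indeed, a node has at most three neighbours on a shortest path. So at most $3|C|$ lines meet each of the two paths.

**Consequence 6.1.** *Let $f$ be a linear combination of products of at most four weights $w(T|H)$ with $T\subseteq C$. If $\gamma$ is its coefficient at a sparse monomial, then*
$$\mathbb E_C|f|^{-1/8}\le5^{9|C|}|\gamma|^{-1/8}.$$

*Proof.* View $f$ as a polynomial in the $2|C|$ node parameters. Let $g(\beta)$ be its coefficient at the node part of the given monomial. A weight contains $\beta_e$ only if it contains a node parameter of each end of $e$. So $g$ involves at most $7|C|$ variables, and $\gamma$ is a coefficient of $g$. Apply Lemma 6.1 first to the node parameters and then to $g$. □

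### 6.3. Proof of Lemma 3.1: preparation

Let $\pi$ be a shortest path from $a^*$ to $b^*$ avoiding $Z$ in the moral graph of the system $\mathcal Y$. It has no chords, and by minimality it contains every source.

A source $i$ is *touching* if $Y_i\cap C\ne\varnothing$. The touching sources are exactly the parents of $C$ in the graph of the system, so they are pairwise adjacent in the moral graph. Hence there are at most two of them, and if there are two, they are consecutive on $\pi$.

Consider any subsystem $\mathcal U=(Y_i)_{i\in A}$ of $\mathcal Y$. Let $H_1,H_2$ be the intersections with $C$ of the sets of its touching sources, using $\varnothing$ for a missing source. Put
$$H_0=\varnothing,\qquad H_3=H_1\cup H_2,\qquad d_k=D_C(H_k).$$
By (3.3),
$$\Lambda_{j-1}(\mathcal U)=\frac{R}{d_0d_3}+\frac{R'}{d_1d_2}.$$
Here $R$ and $R'$ are sums of the terms
$$w(T|Y_J)\,w(T'|Y_{A\setminus J})\,F_j\big(Y_J\cup\operatorname{ch}(T),\ Y_{A\setminus J}\cup\operatorname{ch}(T')\big) \tag{6.1}$$
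over $J\subseteq A$ and $T,T'\subseteq C\setminus Z$. The sum $R'$ takes those $J$ that separate two touching sources, and $R$ takes the rest. In such a term we call $J\cup T$ and $(A\setminus J)\cup T'$ the two *sides*.

Fix the parameters of later components, so that the values of $F_j$ are constants. Put
$$f=d_1d_2R+d_0d_3R'=d_0d_1d_2d_3\,\Lambda_{j-1}(\mathcal U).$$
It suffices to construct $\mathcal Y'$ and, for each $\mathcal U'$, a subsystem $\mathcal U$ satisfying one of the following conditions.

- **(a)** $R'=0$, and $\Lambda_j(\mathcal U')$ is the coefficient of a sparse monomial in $R$.
- **(b)** Some sparse monomial has a coefficient in $f$ of absolute value at least $2^{-16|C|}|\Lambda_j(\mathcal U')|$.

Indeed, $|\Lambda_{j-1}(\mathcal U)|\ge4^{-|C|}|R|$ under (a), and $|\Lambda_{j-1}(\mathcal U)|\ge16^{-|C|}|f|$ always. The lemma then follows from Consequence 6.1, since $5^9\cdot2^{20/8}<2^{24}$.

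### 6.4. First case: $C$ meets $Z$, or at most one source is touching

Let $V$ be the set of nodes of $\pi$ in $C$. On $V$ together with the touching sources, consider the lines within $V$, the arrows from touching sources into $V$, and the moral edge between the touching sources if there are two. Since $\pi$ has no chords, all these are edges of $\pi$. Call the connected components of this graph *clusters*.

The system $\mathcal Y'$ retains the non-touching sources. In addition, it has one source for each cluster $\sigma$, with the set
$$\Big(\operatorname{ch}(\sigma\cap C)\cup\bigcup_{\text{sources } i\in\sigma}Y_i\Big)\cap L_j.$$

Every edge of $\pi$ that is not inside a cluster is a line in $L_j$, an arrow into $L_j$, or an edge between two parents of a component in $L_j$. Such an edge survives when the nodes of each cluster are replaced by its source. Hence $\mathcal Y'$ is linked.

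Given $\mathcal U'$, let $\mathcal U$ consist of the sources of $\mathcal Y$ that occur in $\mathcal U'$, either on their own or within a cluster. Let $V_0$ be the set of nodes of $C$ in the clusters of $\mathcal U'$. We claim that
$$\text{the coefficient of } w(V_0|H_3)\text{ in } R\text{ is }\Lambda_j(\mathcal U'). \tag{6.2}$$

In a term of $R$, all touching sources are on one side. Its product of weights equals $w(V_0|H_3)$ iff the following three conditions hold:

- $T$ and $T'$ partition $V_0$;
- no line joins $T$ to $T'$;
- $V_0\cap H_3$ is on the side of the touching sources.

These conditions say that every cluster of $\mathcal U'$ lies wholly on one side. The contributing terms therefore correspond bijectively to the subsets of the sources of $\mathcal U'$. On $L_j$, the arguments of $F_j$ in (6.1) are the unions of the sets of $\mathcal U'$ over the subset and over its complement. This proves (6.2).

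The set $V_0$ spans at most $|C|$ lines. So (a) holds if $\mathcal U$ has fewer than two touching sources.

Suppose that it has two. Then there is a node $z\in C\cap Z$. Let $B$ be the union of two shortest undirected paths from $z$, one to a node of $H_1$ and one to a node of $H_2$. The set $W=V_0\cup B$ is sparse.

Set $\lambda_v=\mu_v=0$ for $v\in C\setminus W$, keeping the same names for the polynomials. They now involve at most $9|C|$ variables. All surviving monomials are sparse and retain their coefficients, and (6.2) remains true.

Write $g=d_0d_3$ and $g'=d_1d_2$. Let a superscript $\circ$ denote the further substitution $\lambda_z=\mu_z=0$. It does not affect $R$ or $R'$, because $T$ and $T'$ avoid $Z$. Eliminating $R'$ gives
$$g^\circ f-g f^\circ=R\,\Delta,\qquad\text{where }\Delta=g^\circ g'-g\,g'^\circ .$$

We show that the integer polynomial $\Delta$ is nonzero. Suppose that
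$$\prod_{k=0}^3w(T_k|H_k)=w(B|\varnothing).$$
Then the sets $T_k$ partition $B$, and no line joins different parts. Since $B$ is connected, one $T_k$ equals $B$. Since $B$ meets $H_1$, $H_2$ and $H_3$, we must have $k=0$. As $z\in B$, this term occurs in $g\,g'^\circ$ but not in $g^\circ g'$. Hence $w(B|\varnothing)$ has coefficient $-1$ in $\Delta$.

We have $\|g^\circ\|_1\le\|g\|_1\le4^{|C|}$, and $f$ has at most $16^{|C|}$ monomials. Let $\gamma$ be the largest absolute value of a coefficient of the restricted $f$. By (6.2) and Lemma 6.2,
$$|\Lambda_j(\mathcal U')|\le2^{9|C|}\cdot2\cdot4^{|C|}\cdot16^{|C|}\,\gamma\le2^{16|C|}\gamma .$$
Thus (b) holds.

### 6.5. Second case: $C$ misses $Z$, and two sources are touching

Call the touching sources 1 and 2, in their order along $\pi$.

The path $\pi$ does not meet $C$. For suppose that $v\in C$ occurs on $\pi$ after source 2. Follow $\pi$ to source 1, enter $C$, move within $C$ to $v$, and continue along $\pi$. This route avoids both $Z$ and source 2, contrary to minimality. The case of a node before source 1 is symmetric.

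Since $N=\operatorname{an}(abZ)$ and $C$ misses $Z$, some node $s\in C$ has a child in $L_j$, possibly $a^*$ or $b^*$. Let $B$ be the union of two shortest undirected paths from $s$, one to a node of $Y_1\cap C$ and one to a node of $Y_2\cap C$. The set $B$ is connected and sparse.

Form $\mathcal Y'$ by replacing $Y_i$ with $(Y_i\cup\operatorname{ch}(B))\cap L_j$ for $i=1,2$. Sources 1 and 2 then have a common child, so their moral edge survives. All other edges of $\pi$ survive as well. Hence $\mathcal Y'$ is linked.

Given $\mathcal U'$, let $\mathcal U$ have the same sources. There are three possibilities.

*Neither 1 nor 2 is present.* The constant term of $R$ is $\Lambda_j(\mathcal U')$, and (a) holds.

*Exactly one is present.* A term (6.1) contributes to the monomial $w(B|H_3)$ iff $T$ and $T'$ partition $B$, no line joins them, and $B\cap H_3$ is on the side of the touching source. Since $B$ is connected and meets $H_3$, this means that all of $B$ is on that side. The coefficient is therefore $\Lambda_j(\mathcal U')$, and (a) holds.

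*Both are present.* Put $k(J)=1_J(1)+2\cdot1_J(2)$. Expanding the normalizers in $f$ gives
$$f=\sum_{J\subseteq A}\ \sum_{T_0,\dots,T_3\subseteq C}\ \prod_{k=0}^3w(T_k|H_k)\cdot F_j\big(Y_J\cup\operatorname{ch}(T_{k(J)}),\ Y_{A\setminus J}\cup\operatorname{ch}(T_{3-k(J)})\big).$$
Consider the sparse monomial $w(B|H_1)\,w(B|H_2)\,w(B|H_3)$. In a contributing term, all the $T_k$ lie in $B$, and each node and each line of $B$ lies in exactly three of them. Adjacent nodes of $B$ are therefore missing from the same set. By connectedness, one $T_k$ is empty and the other three equal $B$.

For the empty one we must have $w(B|H_k)=w(B|H_0)$. This forces $k=0$, because $B$ meets $H_1$, $H_2$ and $H_3$. Consequently $\operatorname{ch}(B)$ is added to an argument of $F_j$ exactly when its side contains source 1 or source 2. The coefficient is $\Lambda_j(\mathcal U')$, and (b) holds.

This completes the proof of Lemma 3.1. □

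## 7. Conclusions

### 7.1. Main results

**Theorem 7.1** (strong completeness with a margin). *Let $G$ be a CG with $n$ nodes, and choose the parameters in (3.1) independently and uniformly in $(0,1)$. The resulting binary distribution $P$ is strictly positive and $G$-Markovian. With probability at least $1-2^{-n}$, it satisfies*
$$I_P(t)\ge2^{-432n}\quad\text{for every triplet } t \text{ not represented in } G.$$

*Proof.* This follows from Subsection 3.2 and Consequence 3.1. □

**Theorem 7.2** (simultaneous attainment). *Let $G$ be a CG with $n$ nodes, with prescribed finite domains of size at least two. There is a strictly positive $G$-Markovian $P$ on these domains such that every triplet $t$ satisfies*
$$2^{-432n}\,\omega(t)\ \le\ I_P(t)\ \le\ \sup_QI_Q(t)\ \le\ 4n\,\omega(t),$$
*where $Q$ ranges over the strictly positive $G$-Markovian distributions on the same domains. In particular, $P$ is perfectly Markovian and satisfies (1.1). For $n\ge4$, no factor larger than $2^{-\lfloor(n-1)/3\rfloor}$ makes (1.1) valid for all CGs with $n$ nodes.*

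*Proof.* Combine Lemmas 4.1 and 4.2, and use $4n\le2^{2n}$. The last assertion follows from Lemma 5.1 after adding isolated nodes. □

**Theorem 7.3** (order of the margin). *Let $n\ge4$ and $q\ge2$. Let $M_{\rm CG}(n,q)$ and $M_{\rm UG}(n,q)$ be the least values of $M(G,q)$ over CGs and over UGs, respectively, with $n$ nodes and at least one edge.*

(i) *For all such $n$ and $q$,*
$$2^{-432n}\lfloor\log q\rfloor\ \le\ M_{\rm CG}(n,q)\ \le\ 2^{-\lfloor(n-1)/3\rfloor}\log q .$$

(ii) *For $n\ge8q+2$,*
$$2^{-432n}\ \le\ M_{\rm UG}(n,q)\ \le\ 3q^{3/2}\,2^{-\lfloor(n-1)/(8q+1)\rfloor}.$$

(iii) *For $q\ge2^{n^3}$, we have $M_{\rm UG}(n,q)\ge n^{-3}\log q$.*

*Proof.* With equal domains, every non-represented triplet has width $\lfloor\log q\rfloor$. So Lemma 4.1 gives the lower bounds in (i) and (ii). The upper bounds follow from Lemmas 5.1 and 5.2 after adding isolated nodes. Part (iii) is Lemma 5.3. □

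### 7.2. Discussion

Studený and Bouckaert remarked on the size of the domains in their construction, and Peña showed that two values per variable are enough for nonzero dependences. Theorem 7.3 describes what larger domains achieve. The worst-case margin of a CG is $2^{-\Theta(n)}\log q$, uniformly in $q$. To make every dependence at least one bit, $2^{2^{\Theta(n)}}$ values per variable are thus sufficient for all CGs and necessary for some. For UGs, $2^{n^3}$ values already give this margin.

### 7.3. Open questions

The constants above have not been optimized, and we have not determined the best base of the exponential, even for binary variables. For UGs, the transition between parts (ii) and (iii) of Theorem 7.3 remains to be located. Finally, the proof of Theorem 7.1 is probabilistic. It would be interesting to find a deterministic polynomial-time choice of parameters with a margin of the same order.

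## References

[1] Beimel, A. Secret-sharing schemes: a survey. *Coding and Cryptology*, Lecture Notes in Computer Science 6639, 11–46. Springer 2011.

[2] Boeken, P., Forré, P. and Mooij, J. M. Are Bayesian networks typically faithful? arXiv:2410.16004.

[3] Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** (2001) 233–248.

[4] Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd ed. Wiley 2006.

[5] Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I. and Spekkens, R. W. Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *Uncertainty in Artificial Intelligence 37*, 2021.

[6] Frydenberg, M. The chain graph Markov property. *Scand. J. Statist.* **17** (1990) 333–353.

[7] Geiger, D. and Pearl, J. On the logic of causal models. *Uncertainty in Artificial Intelligence 4*, 3–14. North-Holland 1990.

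[8] Geiger, D. and Pearl, J. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* **21** (1993) 2001–2021.

[9] Ginibre, J. General formulation of Griffiths' inequalities. *Comm. Math. Phys.* **16** (1970) 310–328.

[10] Klimova, A., Uhler, C. and Rudas, T. Faithfulness and learning hypergraphs from discrete distributions. arXiv:1404.6617.

[11] Lauritzen, S. L. and Richardson, T. S. Chain graph models and their causal interpretations. *J. Roy. Statist. Soc. Ser. B* **64** (2002) 321–361.

[12] Lauritzen, S. L. and Wermuth, N. Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* **17** (1989) 31–57.

[13] Mahler, K. On some inequalities for polynomials in several variables. *J. London Math. Soc.* **37** (1962) 341–344.

[14] Meek, C. Strong completeness and faithfulness in Bayesian networks. *Uncertainty in Artificial Intelligence 11*, 411–418. Morgan Kaufmann 1995.

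[15] Peña, J. M. Faithfulness in chain graphs: the discrete case. *Int. J. Approx. Reasoning* **50** (2009) 1306–1313.

[16] Peña, J. M. Faithfulness in chain graphs: the Gaussian case. *Proc. Mach. Learn. Res.* **15** (2011) 588–599.

[17] Studený, M. and Bouckaert, R. R. On chain graph models for description of conditional independence structures. *Ann. Statist.* **26** (1998) 1434–1495.

[18] Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* **41** (2013) 436–463.

[19] Zhang, J. and Spirtes, P. Strong faithfulness and uniform consistency in causal inference. *Uncertainty in Artificial Intelligence 19*, 632–639. Morgan Kaufmann 2003.

[20] Zuk, O., Margel, S. and Domany, E. On the number of samples needed to learn the correct structure of a Bayesian network. *Uncertainty in Artificial Intelligence 22*, 2006.
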